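# Gradient Exchange Can Replace Feature Fetching for Analytic GCNs, Down to an Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—When node features are split among $K$ workers, averaging their local gradients leaves a bias that training does not remove. We show that this bias can be made to vanish with the number of nodes $N$, without fetching or replicating any feature. We consider graph convolutional networks (GCNs) of fixed depth and width, with bounded weights and features, and a propagation matrix $P$ with bounded row and column sums. Each feature entry is assigned once to a random worker. Suitable local gradients then have expected squared bias $O(K\chi)$, uniformly over the weights, where $\chi=\|P^\top P\|_F^2/N^2\le 1/N$. This holds for entire activations and losses, with a constant that depends on $K$ but not on the feature dimension. It also holds for real-analytic ones when degrees are at least of order $K\log N$, with a constant that depends on the dimension but not on $K$. The rate is optimal graph by graph. Already for a regularized linear GCN, every interactive protocol using at most $cN^2\chi/K$ bits has worst-case squared error $\Omega(K\chi)$, under our partition or any that splits each feature vector evenly. For that model on regular graphs of fixed degree, with $K$ and the dimension fixed, our partition reaches squared error $O(1/N)$ with $O(\log^2N)$ bits, whereas the usual column partition needs $\Omega(N)$ bits.**

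## I. Introduction

The node features of a large graph often take more memory than its edges. Feature-only partition [1], [2] therefore gives each of $K$ workers the whole graph and a $1/K$ share of the features. Sampling becomes local, and the main remaining cost of training a graph neural network (GNN) is fetching the missing features.

Du et al. [1] asked whether exchanging gradients can make up for incomplete features, and if not, how often workers must fetch. They analyzed workers that fill missing coordinates with zeros, found a persistent bias, and concluded that fetching is indispensable. In their communication plan, the permitted number of fetch-free steps shrinks with the gradient norm. Near convergence, every iteration fetches.

That analysis concerns one update rule. It leaves two questions open. How accurately can workers train with no fetching if the partition and the local computation are chosen well? How much communication does it take to do better?

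Both answers are governed by one quantity. For a graph with $N$ nodes and propagation matrix $P$, put

$$Q=P^\top P,\qquad \Gamma=\|Q\|_F^2,\qquad \chi=\Gamma/N^2 .$$

For mean aggregation on a $D$-regular graph, $1/(D^2N)\le\chi\le 1/(DN)$. Our contributions, for GCNs with bounded norms (Assumption 1), are as follows.

▷ We give a fetch-free method that stores a single copy of the features. For analytic networks (Assumption 2), its expected squared bias is $O(K\chi)$ uniformly over the weights (Theorem 2). The constant depends on the architecture and, according to the case, on $K$ or the feature dimension. For continuously differentiable networks with finitely many label values, the bias still tends to zero as $N$ grows (Corollary 4).

▷ We prove a matching lower bound for a regularized linear GCN (Theorem 5). It covers our partition and every even split of the feature vectors. It applies to all interactive protocols with at most $c\Gamma/K$ bits, whether they send features, activations or gradients.

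▷ We derive a communication plan. No fetching is needed down to squared stationarity error $O(K\chi)$ (Theorem 7). Below that level, for strongly convex objectives and exactly solved fetch-free subproblems, each full fetch round shrinks the error by a factor $O(\sqrt{K\chi})$ (Proposition 8).

## II. Motivations and Related Works

### A. Graph Convolutional Networks

Let $X\in\mathbb R^{N\times d}$ have rows $x_v$, and let $N,K\ge2$. An $L$-layer GCN with layer widths at most $h$ computes

$$H^{(0)}=X,\qquad H^{(l)}=\sigma\big(PH^{(l-1)}W^{(l)}\big),\qquad \mathcal L(w)=\frac1N\sum_v\ell_v\big(h_v^{(L)}\big)+\psi(w). \tag{1}$$

Here $w\in\mathbb R^p$ collects the weights and $h_v^{(l)}$ is row $v$ of $H^{(l)}$. Every worker knows $P$, the node losses $\ell_v$, and the optional $C^2$ regularizer $\psi$.

**Assumption 1 (Bounded Norms).** *$P$ is nonnegative, its row and column sums are at most $1$, and its largest entry is $1/D$ with $D\le N$. Every $\|x_v\|\le1$. The weights lie in $\mathcal W=\{w:\|w\|\le B\}$, where $B\ge 1$.*

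A constant factor in $P$ can be absorbed into the weights. The assumption gives $\|P\|\le1$. The entries of $Q$ are at most $1/D$, its row sums are at most $1$, and some diagonal entry is at least $D^{-2}$. Hence

$$N^{-6}\le\chi\le 1/(DN). \tag{2}$$

By the *architecture* we mean $L$, $h$, $B$, $\sigma$ and the bounds on $\ell_v$ and $\psi$.

**Assumption 2 (Analyticity).** *At least one of the following holds.*

*(E) $\sigma$ and the $\ell_v$ extend to entire functions, bounded on bounded sets uniformly in $v$.*

*(A) $\sigma$ and the $\ell_v$ extend holomorphically to fixed complex neighborhoods of their real domains, bounded on compact subsets uniformly in $v$. In addition, $D\ge C_0K\log N$ for a sufficiently large $C_0$ determined by the architecture.*

Case (E) includes GELU with squared loss and bounded labels, and has no degree condition. Case (A) includes tanh, softplus and SiLU with cross-entropy.

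### B. Feature-partitioned Training

An *entry* is a pair $e=(u,i)$ of a node and a coordinate, with value $x_e$. A *placement* $\pi$ assigns each entry to one worker. Placements may be random, but are drawn independently of $X$. The *column partition* of [1] gives each worker a block of $d/K$ columns. Two obstacles shape our design.

**Problem 1: Column partitions defeat every sum of local gradients.** Take $\mathcal L(w)=\|PXw\|^2/(2N)$ with $P\mathbf 1=\mathbf 1$. Let the first two columns lie on different workers and have constant values $a,b\in\{\pm\frac12\}$, with all other columns zero. At $w=(1,0,\dots,0)$ we have $\partial\mathcal L/\partial w_2=ab$. Its alternating sum over the four sign patterns is $1$, while that of any $g_1(a)+g_2(b)$ is $0$. So some pattern has error at least $1/4$.

**Problem 2: Real rescaling does not survive a nonlinearity.** Under a random placement, a worker sees $\xi x_e$, where $\xi=0$ if the entry is absent. Preserving both linear and quadratic terms requires $\mathbb E\xi=\mathbb E\xi^2=1$. For real $\xi$, this forces $\xi=1$.

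### C. Related Works

*1) Distributed GNN training:* P3 [2] exchanges partial activations in every iteration. For structure partitions, LLCG [3] identifies an irreducible error and corrects it on a server with global data access. Grappa [4] exchanges only gradients within an iteration, and obtains asymptotic unbiasedness by repartitioning repeatedly. Our placement never changes.

*2) Missing data:* Inverse-probability weights debias linear regression [5] and polynomial losses [6]. Genans and Scornet [7] show that imputation bias is multilinear in the missing rates under independent masks. They cancel it by Richardson extrapolation, with guarantees for one pass over independent samples.

In case (E), the mean of our local estimator is the monomial correction of [6], applied to a whole power series. Complex noise as a debiasing device goes back at least to Stefanski [8], and related representations are used in physics [9]. Unbiasedness over the mask is not enough here, because one mask is shared by overlapping neighborhoods and reused throughout training. Theorem 2 controls that fixed mask for all weights at once, using a cancellation between workers.

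*3) Communication lower bounds:* Lemma 6 is a multi-party counterpart of the two-party Gaussian inequalities in [10], [11]. Its proof follows Lehec's drift method [12]. Lower bounds under random allocation of the input were developed in [13].

## III. Impact of Feature Fetching

### A. Training with No Fetching

The *hashed partition* draws each $\pi(e)$ independently and uniformly from $[K]$. Each worker holds $d/K$ coordinates per node in expectation. With probability at least $1-NK^{1-d}$, no worker holds any complete feature vector.

Let $R=2K-1$. Draw $\zeta=Re^{\mathrm i\theta}$, where $\theta$ has density $1+2K\sum_{j\ge1}R^{-j}\cos j\theta$ with respect to the uniform law on $[0,2\pi]$.

**Lemma 1 (Multiplier Identity).** *This is a probability density. If $\varphi$ is holomorphic near $\{|z|\le R\}$, then*

$$\mathbb E\varphi(\zeta)=\varphi(0)+K\big(\varphi(1)-\varphi(0)\big).$$

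*Proof.* The Poisson kernel $1+2\sum_jR^{-j}\cos j\theta$ is at least $(R-1)/(R+1)=1-1/K$. So the density is nonnegative, and it has mean one. Its Fourier coefficients give $\mathbb E\zeta^j=K$ for all $j\ge1$. Now sum the Taylor series of $\varphi$. □

The data term of (1) depends on $X$ only through $Y=PX$. Write it as $\Phi(Y)$, a function of $w$, and allow $Y$ to be complex. With independent multipliers $\zeta_e$, worker $k$ forms

$$\xi_e^k=\mathbf 1\{\pi(e)=k\}\,\zeta_e,\qquad \tilde Y^k=\operatorname{clip}\big(P(\xi^k\circ X)\big), \tag{3}$$

where $\circ$ is the entrywise product. This uses only its own entries. The clipping map and a domain $\Omega\subset\mathbb C^d$ are defined as follows.

- In case (E), clip is the identity and $\Omega$ is the open ball of radius $R+1$.
- In case (A), $\Omega$ is the open $2r$-neighborhood of the real unit ball, and clip projects each row onto the closed $r$-neighborhood. We choose $r\le1$ so that, for rows in $\Omega$ and $w\in\mathcal W$, all arguments of $\sigma$ and $\ell_v$ stay in fixed compact subsets of their domains. We then require $C_0\ge80/r^2$.

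Such an $r$ exists and depends only on the architecture. Indeed, by induction over layers, real signals are bounded, and perturbing the rows by $2r$ changes them by $O(r)$.

Averaging the real parts of the local gradients gives a stochastic gradient of the surrogate

$$\tilde{\mathcal L}=\frac1K\sum_{k}\operatorname{Re}\mathbb E_\zeta\,\Phi(\tilde Y^k)+\psi .$$

Let $\|\varphi\|_{C^2}$ be the supremum over $\mathcal W$ of $|\varphi|$, $\|\nabla\varphi\|$ and the operator norm $\|\nabla^2\varphi\|$.

**Theorem 2 (Vanishing Bias).** *Under Assumptions 1 and 2, the hashed partition satisfies*

$$\mathbb E_\pi\|\tilde{\mathcal L}-\mathcal L\|_{C^2}^2\le CK\chi\le\frac{CK}{DN}. \tag{4}$$

*Under (E), $C$ depends only on the architecture and $K$. Under (A), it depends only on the architecture and $d$. If both hold and clipping is used, it depends only on the architecture.*

Constants in the upper bounds below have these same dependencies. To control all weights at once, we regard the loss as a vector in a Hilbert space of functions of $w$. For $z\in\mathbb C^{N\times d}$, put $Y(z)=P(z\circ X)$ and $f(z)=\Phi(Y(z))$. Write $\partial_e=\partial/\partial z_e$.

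**Lemma 3 (Pairwise Influence).** *There are a constant $\Lambda$ and a Hilbert space $\mathcal H$ of functions on $\mathcal W$, with $\|\cdot\|_{C^2}\le\Lambda\|\cdot\|_{\mathcal H}$, such that the following holds. If the rows of $Y$ lie in $\Omega$, then $\Phi(Y)$ and each node's loss have $\mathcal H$-norm at most $\Lambda$. If the rows of $Y(z)$ lie in $\Omega$, then for $e=(u,i)$ and $e'=(u',i')$,*

$$\|\partial_ef\|_{\mathcal H}\le\frac{\Lambda|x_e|}N,\qquad \|\partial_e\partial_{e'}f\|_{\mathcal H}\le m_{ee'}:=\frac{\Lambda|x_ex_{e'}|}{N}\sum_{l=1}^L\big((P^l)^\top P^l\big)_{uu'}. \tag{5}$$

*Moreover, $\sum_{e,e'}m_{ee'}^2\le\Lambda^2L^2\chi$.*

*Proof.* We prove the bounds in a Banach algebra $\mathcal A$ that embeds continuously in $\mathcal H$.

For entire networks we use a power-series space, as in [14]. Write $\varphi(w)=\sum_j\langle T_j,w^{\otimes j}\rangle$ with symmetric tensors $T_j$, and set

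$$\|\varphi\|_{\mathcal A}=\sum_j(2B)^j\|T_j\|_F,\qquad \|\varphi\|_{\mathcal H}^2=\sum_j(2B)^{2j}\|T_j\|_F^2 .$$

The first norm dominates the second. It is submultiplicative because symmetrization does not increase the Frobenius norm. Cauchy–Schwarz gives $\|\varphi\|_{C^2}=O(\|\varphi\|_{\mathcal H})$ with an absolute constant.

Each weight coordinate has $\mathcal A$-norm $2B$. A first-layer pre-activation $\sum_iY_{vi}W^{(1)}_{ia}$ has norm $2B\|Y_v\|$, independently of $d$. Entire functions and their derivatives act on $\mathcal A$ through their power series, and map bounded sets to bounded sets.

For other networks in case (A), take $\mathcal A=C^s(\mathcal W)$ and the Sobolev space $\mathcal H=H^s(\mathcal W)$, with an integer $s>p/2+2$. Sobolev embedding gives the $C^2$ bound. By the choice of $r$ and the chain rule, composition with $\sigma$, $\ell_v$ and their derivatives preserves boundedness in $\mathcal A$.

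In both cases, induction over layers bounds all signals in $\mathcal A$, since the row sums of $P$ are at most one. The chain rule and a second induction give

$$\|\partial_eh_v^{(l)}\|_{\mathcal A}\le C|x_e|(P^l)_{vu},$$

$$\|\partial_e\partial_{e'}h_v^{(l)}\|_{\mathcal A}\le C|x_ex_{e'}|\sum_{j=1}^l\sum_{v'}(P^{l-j})_{vv'}(P^j)_{v'u}(P^j)_{v'u'} .$$

The term $j=l$ comes from $\sigma''$ at layer $l$, and the others are propagated through $\sigma'$. Apply the chain rule to $\ell_v$ and average over $v$. Every power of $P$ has column sums at most one, so (5) follows.

Finally, $\sum_ix_{ui}^2\le1$. Also $\|P\|\le1$ gives $\|(P^l)^\top P^l\|_F=\|P^l\|_{S_4}^2\le\|P\|_{S_4}^2=\|Q\|_F$, where $S_4$ is the Schatten 4-norm. These two facts prove the last claim. □

*Proof of Theorem 2.* Number the entries $1,\dots,M$, where $M=Nd$. Let $\Delta_e\varphi$ be the value of $\varphi$ at $z_e=1$ minus its value at $z_e=0$. Norms of functions are taken in $\mathcal H$.

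*Step 1: Revealing the mask.* Fix a worker $k$ and put $z^j=(\xi_1^k,\dots,\xi_j^k,1,\dots,1)$. Without clipping, set $\tau=\infty$. With clipping, let $\tau$ be the first $j$ at which some row of $Y(z^j)-PX$ has norm above $r$, and $\tau=\infty$ if there is none. Let $q=\Pr[\tau<\infty]$.

Each such row is a partial sum of independent centered vectors. They have norm at most $2K/D$ and total variance at most $R^2/(KD)\le4K/D$. For such sums in a Hilbert space, with increments bounded by $a$ and total variance at most $V$, Pinelis's inequality [15] bounds the probability that some partial sum exceeds $r$ by $2\exp(-r^2/(2V+2ar/3))$. In case (A), a union bound and (2) give

$$q\le2N\exp\big(-r^2D/(10K)\big)\le N^{-6}\le\chi .$$

Without clipping, $q=0$.

Suppose $\tau\ge j$. Starting from $z^{j-1}$, move coordinate $j$ anywhere in the disc of radius $R$, and one later coordinate anywhere in $[0,1]$. The rows of $Y$ stay in $\Omega$. This is immediate without clipping, and with clipping they move by at most $3K/D<r$. So Lemmas 1 and 3 apply at every point used below.

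*Step 2: Expanding one worker's loss.* Put $a_j^k=K\mathbf 1\{\pi(j)=k\}-1$. It has mean zero and variance $K-1$. Telescoping and Lemma 1, applied at each fixed $w$, give

$$\mathbb E_\zeta\varphi(z^{\tau\wedge m})=\varphi(\mathbf 1)+\sum_{j\le m}a_j^k\,\mathbb E_\zeta\big[\mathbf 1\{\tau\ge j\}\Delta_j\varphi(z^{j-1})\big] \tag{6}$$

for $(\varphi,m)=(f,M)$ and for $(\varphi,m)=(\Delta_ef,e-1)$. The coefficient of $a_j^k$ depends only on $\pi(1),\dots,\pi(j-1)$. Hence the summands are orthogonal.

Let $J_e^k$ be the coefficient of $a_e^k$ when $\varphi=f$. Then

$$J_e^k=\mathbb E_\zeta\Delta_ef(z^{\tau\wedge(e-1)})-\mathbb E_\zeta\big[\mathbf 1\{\tau<e\}\Delta_ef(z^\tau)\big].$$

Integrating (5) gives $\|\Delta_ef\|\le\Lambda|x_e|/N$ and $\|\Delta_j\Delta_ef\|\le m_{je}$. Applying (6) to the first term, we obtain

$$\mathbb E_\pi\|J_e^k-\Delta_ef(\mathbf 1)\|^2\le2K\sum_{j<e}m_{je}^2+2q\Lambda^2x_e^2/N^2. \tag{7}$$

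*Step 3: Cancellation between workers.* Average (6), with $\varphi=f$, over $k$. Every entry has exactly one owner, so the average equals

$$f(\mathbf 1)+\sum_e\Big(J_e^{\pi(e)}-\frac1K\sum_kJ_e^k\Big). \tag{8}$$

The summands are martingale differences. They do not change if the common vector $\Delta_ef(\mathbf 1)$ is subtracted from every $J_e^k$. So the conditional second moment of summand $e$ is at most $K^{-1}\sum_k\|J_e^k-\Delta_ef(\mathbf 1)\|^2$. By (7) and Lemma 3, the sum in (8) has second moment at most $K\Lambda^2L^2\chi+2q\Lambda^2$.

Lastly, $f(z^{\tau\wedge M})=\Phi(\tilde Y^k)$ when $\tau=\infty$, and both always have norm at most $\Lambda$. Replacing one by the other changes (8) by at most $4q\Lambda^2$ in mean square. Use $q\le\chi$, pass to the $C^2$ norm, and take real parts. □

**Discussion.** Complex multipliers remove the mean of the error, up to the rare clipping event. Complementary shares then remove its first-order fluctuation. What remains is controlled by pairs of entries that meet in a neighborhood, and $\chi$ measures their total squared weight.

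Analyticity is used for the rate. The bias tends to zero without it.

**Corollary 4 (Differentiable Networks).** *Under Assumption 1, let $\sigma$ be $C^1$ and let the $\ell_v$ belong to a fixed finite set of $C^1$ functions. For every $\varepsilon>0$ and $K$, there are a fetch-free surrogate and an $N_0$ such that*

$$\mathbb E_\pi\sup_{w\in\mathcal W}\|\nabla\tilde{\mathcal L}(w)-\nabla\mathcal L(w)\|^2\le\varepsilon\qquad\text{for all }N\ge N_0 .$$

*The threshold $N_0$ does not depend on $P$, $X$ or $d$.*

*Proof.* All real signals, and their derivatives along unit directions of $w$, are bounded independently of $P$, $X$ and $d$. Approximate $\sigma$ and the losses by polynomials in $C^1$, on compact sets slightly larger than the ranges of these signals. By induction over layers and uniform continuity of the derivatives, a fine enough approximation changes $\nabla\mathcal L$ by at most $\sqrt\varepsilon/2$ everywhere. Apply Theorem 2, case (E), to the polynomial network, and use $\chi\le1/N$. □

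### B. Training with Limited Communication

We now allow arbitrary messages. The placement and all random coins are public. Workers write at most $n$ bits on a shared blackboard, in any number of rounds. The output $\hat w$ is determined by the public information, as it is when model replicas are synchronized.

For $d\ge2$, define the *collision rate* of a placement by

$$\kappa=\min_{i\ne j}\frac1\Gamma\sum_{u,v}Q_{uv}^2\Pr[\pi(u,i)=\pi(v,j)] .$$

The column partition has $\kappa=0$, and the hashed partition has $\kappa=1/K$.

Every placement that gives each worker exactly $d/K$ coordinates of each node has $\kappa\le1/K$, even if it is tailored to the graph. To see this, note that the weighted collision counts over all pairs $(i,j)$ total $d^2\Gamma/K$. Since $Q\circ Q$ is positive semidefinite, convexity of its quadratic form shows that each pair $(i,i)$ contributes at least $\Gamma/K$. The remaining pairs therefore average at most $\Gamma/K$.

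The hard objective is a one-layer linear GCN. With $\mathbf e_1$ the first basis vector, let

$$\mathcal L(w)=\frac1{2N}\|PXw\|^2+\frac12\|w-\mathbf e_1\|^2. \tag{9}$$

It satisfies (E) and is 1-strongly convex. Its minimizer $w^*$ lies in $\mathcal W$.

**Theorem 5 (Communication Lower Bound).** *There is an absolute $c>0$ with the following property. Let $P$ satisfy Assumption 1, let $\kappa\le1/2$, and let $1\le n\le\Gamma/4000$. For every $n$-bit protocol there is an $X$ with all $\|x_v\|\le1$ such that, for (9),*

$$\mathbb E\|\nabla\mathcal L(\hat w)\|^2\ge\mathbb E\|\hat w-w^*\|^2\ge c\,\chi\min\{1/\kappa,\ \Gamma/n\}.$$

*In particular, the error is at least $cK\chi$ whenever $\kappa\le1/K$ and $n\le\Gamma/(4000K)$.*

The proof hides a weak correlation between two columns. The next lemma limits how much of it a transcript can reveal.

**Lemma 6 (Weak Correlations among Many Workers).** *Split a vector $g$ into $K$ blocks, one per worker. Let $\Theta$ be symmetric, with zero diagonal blocks and $s=\|\Theta\|\le1/2$. For a deterministic $n$-bit protocol, let $\Pi_0$ and $\Pi_\Theta$ be the transcript laws under $\gamma=\mathcal N(0,I)$ and $\mu=\mathcal N(0,I+\Theta)$. Then*

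$$\mathrm{KL}(\Pi_0\,\|\,\Pi_\Theta)\le5s^2n .$$

*Proof.* We use three known facts.

(i) *Föllmer drift* [12]. Let $\nu$ have a smooth density with respect to a standard Gaussian, bounded above and away from zero, with bounded derivatives. For a standard Brownian motion $U$, there is a bounded drift $v$ adapted to $U$ such that $U_1+\int_0^1v_t\,dt\sim\nu$. It satisfies $\frac12\mathbb E\int_0^1\|v_t\|^2dt=\mathrm{KL}(\nu\|\gamma)$, and $\mathbb Ev_t$ equals the mean of $\nu$ for all $t$.

(ii) *Variational inequality* [12], [16]. Let $U$ be a Brownian motion with invertible covariance $\Sigma$. For bounded measurable $F$ and bounded adapted $v$,

$$\log\mathbb Ee^{F(U_1)}\ge\mathbb E\Big[F\Big(U_1+\int_0^1v_t\,dt\Big)-\frac12\int_0^1v_t^\top\Sigma^{-1}v_t\,dt\Big].$$

(iii) *Maximal correlation* [17]. For two jointly Gaussian families, the largest correlation between square-integrable functions of them equals the largest correlation between linear functions.

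Let $U$ have covariance $\Sigma=I+\Theta$. Each block $U^k$ is then a standard Brownian motion. Take functions $f_k$ with the regularity in (i), and let $\nu_k\propto f_k\gamma$. Let $m$ be the concatenation of their means, and put $\mathcal K=\sum_k\mathrm{KL}(\nu_k\|\gamma)$.

Drive each block with its own Föllmer drift, and apply (ii) to $F=\sum_k\log f_k$. We have $\mathbb E_{\nu_k}\log f_k=\log\mathbb E_\gamma f_k+\mathrm{KL}(\nu_k\|\gamma)$ and $\Sigma^{-1}\preceq(1+2s^2)I-\Theta$. Therefore

$$\log\frac{\mathbb E_\mu\prod_kf_k}{\mathbb E_\gamma\prod_kf_k}\ge\frac12\int_0^1\mathbb E[v_t^\top\Theta v_t]\,dt-2s^2\mathcal K. \tag{10}$$

Write $v_t=m+\bar v$, where $\bar v$ is centered. For a uniformly random set $S$ of workers,

$$\bar v^\top\Theta\bar v=4\,\mathbb E_S\big[\bar v_S^\top\Theta_{S,S^c}\bar v_{S^c}\big].$$

Linear functions of the paths $U^S$ and $U^{S^c}$ have correlation at most $s/(1-s)\le2s$. The vectors $\bar v_S$ and $\bar v_{S^c}$ are centered functions of these respective paths. Applying (iii) to each coordinate and then Cauchy–Schwarz gives

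$$\big|\mathbb E[\bar v_S^\top\Theta_{S,S^c}\bar v_{S^c}]\big|\le2s^2\sqrt{\mathbb E\|\bar v_S\|^2\,\mathbb E\|\bar v_{S^c}\|^2}\le s^2\,\mathbb E\|v_t\|^2 .$$

The right side of (10) is thus at least $\frac12m^\top\Theta m-6s^2\mathcal K$.

The inputs producing a given transcript form a product set $\mathcal R$. If $\gamma(\mathcal R)>0$, let the $f_k$ converge boundedly and almost everywhere to the indicators of its sides. With $m_{\mathcal R}=\mathbb E_\gamma[g\mid\mathcal R]$, this gives

$$\log\frac{\gamma(\mathcal R)}{\mu(\mathcal R)}\le6s^2\log\frac1{\gamma(\mathcal R)}-\frac12m_{\mathcal R}^\top\Theta m_{\mathcal R}.$$

Under $\gamma$, the blocks remain independent given $\mathcal R$. So $m_{\mathcal R}^\top\Theta m_{\mathcal R}=\mathbb E_\gamma[g^\top\Theta g\mid\mathcal R]$, whose average over transcripts is $\operatorname{tr}\Theta=0$. The transcript entropy is at most $n\log2$, and $6\log2<5$. □

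*Proof of Theorem 5.* The first inequality follows from strong convexity. Relabel the columns so that the pair $(1,2)$ attains $\kappa$, with $\mathbf e_1$ in (9) referring to this labeling. For $g=(g',g'')\in\mathbb R^{2N}$, set these two columns to $\frac1{10}\sin g'$ and $\frac1{10}\sin g''$, entrywise. Set the other columns to zero.

Let $G=X^\top QX/N$ and $Z=(\sin g')^\top Q\sin g''$. Since $w^*=(I+G)^{-1}\mathbf e_1$,

$$w_2^*=-\frac{\vartheta Z}{100N},\qquad \vartheta=\frac1{\det(I+G)}\in[0.98,1].$$

Suppose the protocol has $\mathbb E\|\hat w-w^*\|^2\le\varepsilon^2$ for every $X$. Put $\hat Z=-100N\hat w_2$ and $\Delta=100N\varepsilon$. Then $\mathbb E(\hat Z-\vartheta Z)^2\le\Delta^2$ under every law of $g$ that is independent of $\pi$. With $\lambda=\min\{1/\kappa,\Gamma/n\}$, it suffices to prove $\Delta^2=\Omega(\lambda\Gamma)$.

Let $A=\begin{pmatrix}0&Q\\Q&0\end{pmatrix}$. Given $\pi$, write $A=A_{\rm in}+A_{\rm out}$, where $A_{\rm in}$ keeps the pairs held by a single worker. Then $\|A_{\rm in}\|\le\|A\|\le1$, $\|A_{\rm out}\|\le2$, and $\mathbb E_\pi\|A_{\rm in}\|_F^2=2\kappa\Gamma$.

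*Case 1: $\lambda\ge10^7$.* Put $t=\frac1{20}\sqrt{\lambda/\Gamma}\le\frac1{20}$. We compare $g\sim\mathcal N(0,I)$ with $g\sim\mathcal N(0,I+tA)$. The Gaussian formula for relative entropy gives

$$\mathrm{KL}\big(\mathcal N(0,I+tA)\,\|\,\mathcal N(0,I+tA_{\rm out})\big)\le t^2\|A_{\rm in}\|_F^2 .$$

Condition on $\pi$ and the coins, and apply Lemma 6 with $\Theta=tA_{\rm out}$. By Pinsker's inequality and the triangle inequality, the two laws of the public information have total variation distance at most

$$t\sqrt{\kappa\Gamma}+t\sqrt{10n}\le(1+\sqrt{10})/20<1/4. \tag{11}$$

Standard normals $a,b$ with correlation $\rho$ satisfy $\mathbb E[\sin a\sin b]=e^{-1}\sinh\rho$. So $Z$ has mean zero under the first law, and mean at least $z_0:=t\Gamma/e$ under the second.

Under either law, each of $g'$ and $g''$ has independent coordinates. The Gaussian Poincaré inequality gives

$$\operatorname{Var}Z\le2\,\mathbb E\big[\|Q\sin g'\|^2+\|Q\sin g''\|^2\big]\le2\Gamma .$$

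Since $\lambda\ge10^7$, Chebyshev's inequality puts $Z$ within $z_0/10$ of its mean with probability at least $0.9$.

If $\Delta\le z_0/13$, then also $|\hat Z-\vartheta Z|\le z_0/4$ with probability at least $0.9$. The event $\hat Z>z_0/2$ then has probability at most $0.2$ under the first law and at least $0.8$ under the second. This contradicts (11). Hence $\Delta>z_0/13=\Omega(\sqrt{\lambda\Gamma})$.

*Case 2: $\lambda<10^7$.* Take $g\sim\mathcal N(0,I)$ and let $H=\frac12g^\top A_{\rm out}g$. This is the score of the family $\mathcal N(0,I+tA_{\rm out})$ at $t=0$. Its conditional expectation $\bar H$ given the public information is the score of the transcript. Dividing Lemma 6 by $t^2/2$ and letting $t\to0$ gives $\mathbb E\bar H^2\le40n\le\Gamma/100$.

Direct computation, using $\mathbb E[a\sin a]=e^{-1/2}$ for a standard normal $a$, gives

$$\mathbb EH^2\le\Gamma,\qquad \mathbb EZ^2\le\Gamma/4,\qquad \mathbb E[ZH]=(1-\kappa)\Gamma/e\ge0.18\,\Gamma .$$

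By Cauchy–Schwarz,

$$0.18\,\Gamma\le\mathbb E[(Z-\hat Z)H]+\mathbb E[\hat Z\bar H]\le\big(\Delta+0.01\sqrt\Gamma\big)\sqrt\Gamma+\big(\Delta+0.5\sqrt\Gamma\big)\,0.1\sqrt\Gamma .$$

Thus $\Delta\ge0.1\sqrt\Gamma=\Omega(\sqrt{\lambda\Gamma})$. □

## IV. Feature Communication Plan

Theorems 2 and 5 suggest training without fetching until the squared error reaches the order of $K\chi$. Algorithm 1 does this. Let $L_f$ be the smoothness constant of $\mathcal L$ on $\mathcal W$, and put $\eta=1/L_f$.

**Algorithm 1** Fetch-free Training (at worker $k$)

```
Input: graph, local entries of the hashed partition, w_1, T, batch size b
1: for t = 1, ..., T do
2:     Sample b nodes uniformly and independently, with full L-hop neighborhoods
3:     For each sample, draw fresh multipliers and form the needed rows of (3)
4:     Backpropagate in complex arithmetic; average the real parts
5:     Average over workers and add the regularizer's gradient, obtaining g_t
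6:     Set w_{t+1} to the projection of w_t - η g_t onto the weight ball
7: end for
```

We measure stationarity by $\mathcal G(w)=\big(w-\operatorname{Proj}_{\mathcal W}(w-\eta\nabla\mathcal L(w))\big)/\eta$. It equals $\nabla\mathcal L(w)$ when the projection is inactive.

**Theorem 7 (Convergence without Fetching).** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\frac1T\sum_{t\le T}\mathbb E\|\mathcal G(w_t)\|^2\le C\Big(\frac1T+\frac1{Kb}+K\chi\Big).$$

*If $\mathcal L$ is $\mu$-strongly convex on $\mathcal W$, with minimizer $w^*$, then a batch size $b\ge1/\chi$ and rounded messages give $\mathbb E\|w_T-w^*\|^2=O(K\chi)$ using $O(Kp\log N\log(Np))$ bits. These last constants also depend on $\mu$.*

*Proof.* Let $\epsilon_t=g_t-\nabla\mathcal L(w_t)$. Given $\pi$ and $w_t$, the vector $g_t$ has mean $\nabla\tilde{\mathcal L}(w_t)$. By Lemma 3, its variance is $O(1/(Kb))$. The iterate $w_t$ depends on $\pi$, but (4) is uniform in $w$. Hence $\mathbb E\|\epsilon_t\|^2=O(K\chi+1/(Kb))$.

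The rest is the standard projected-gradient argument. Put $u_t=(w_t-w_{t+1})/\eta$. The projection inequality gives $\langle g_t,u_t\rangle\ge\|u_t\|^2$. With smoothness, this yields

$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-\tfrac\eta4\|u_t\|^2+\eta\|\epsilon_t\|^2 .$$

Sum over $t$ and use $\|\mathcal G(w_t)\|\le\|u_t\|+\|\epsilon_t\|$.

Under strong convexity, $\|w_{t+1}-w^*\|\le(1-\eta\mu)\|w_t-w^*\|+\eta\|\epsilon_t\|$. By (2), $O(\log N)$ iterations suffice. Rounding each coordinate to accuracy $\sqrt{\chi/p}$ takes $O(\log(Np))$ bits and preserves the order of $\mathbb E\|\epsilon_t\|^2$. □

**Discussion.** Fix $K$, $d$ and $D$, and train (9) with mean aggregation on a $D$-regular graph. Then $\Gamma=\Theta(N)$, and Theorems 5 and 7 give Table I, for a large constant $C$ and a small constant $c$. Hashing reduces communication exponentially. Improving the error by a further constant factor makes communication linear again.

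TABLE I: Total Bits Needed to Train (9)

| Mean squared error | Column partition | Hashed partition |
|---|---|---|
| $C/N$ | $\Omega(N)$ | $O(\log^2N)$ |
| $c/N$ | $\Omega(N)$ | $\Omega(N)$ |

When higher accuracy is wanted, $\tilde{\mathcal L}$ can serve as a proxy in the sense of [18], [19]. A *fetch round* computes one exact full-graph gradient $\nabla\mathcal L(w_j)$. Put $\delta=\sqrt{10CK\chi}$, with $C$ from (4), and define

$$\mathcal M_j(w)=\tilde{\mathcal L}(w)+\langle\nabla\mathcal L(w_j)-\nabla\tilde{\mathcal L}(w_j),\,w-w_j\rangle+\delta\|w-w_j\|^2 .$$

Let $w_{j+1}$ be any stationary point of $\mathcal M_j$ on $\mathcal W$ with $\mathcal M_j(w_{j+1})\le\mathcal M_j(w_j)$. This subproblem needs no fetching. We assume that it is solved exactly, and count only fetch rounds.

**Proposition 8 (Convergence with Rare Fetching).** *Under Assumptions 1 and 2, with probability at least $0.9$ over $\pi$, for every $J\ge1$,*

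$$\min_{j\le J}\|\mathcal G(w_{j+1})\|^2\le\frac{18\,\delta\,\big(\mathcal L(w_1)-\min_{\mathcal W}\mathcal L\big)}{J}.$$

*On the same event, if $\mathcal L$ is $\mu$-strongly convex and $\delta\le\mu/6$, then $\|w_{j+1}-w^*\|\le(6\delta/\mu)\|w_j-w^*\|$.*

*Proof.* By Markov's inequality, $\|\tilde{\mathcal L}-\mathcal L\|_{C^2}\le\delta$ with probability at least $0.9$. Put $s_j=\|w_{j+1}-w_j\|$. Taylor's theorem, applied to $\mathcal L-\tilde{\mathcal L}$, gives

$$\mathcal L(w_{j+1})\le\mathcal L(w_j)-\tfrac\delta2s_j^2,\qquad \|\nabla\mathcal L(w_{j+1})-\nabla\mathcal M_j(w_{j+1})\|\le3\delta s_j .$$

Stationarity for $\mathcal M_j$ then gives $\|\mathcal G(w_{j+1})\|\le3\delta s_j$. Summing the descent inequality proves the first claim.

Under strong convexity, the optimality conditions at $w_{j+1}$ and $w^*$ give $\mu\|w_{j+1}-w^*\|\le3\delta s_j$. Substitute $s_j\le\|w_{j+1}-w^*\|+\|w_j-w^*\|$ and rearrange. □

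**Remark.** For fixed $K$, $d$, architecture and $\mu$, we have $\delta=O(N^{-1/2})$. Any fixed inverse-polynomial accuracy therefore takes a constant number of fetch rounds in the strongly convex case.

## V. Conclusion

Whether gradient exchange can compensate for incomplete features depends on where the entries are placed and how workers use them. For analytic GCNs with bounded norms, one random placement reaches squared error $O(K\chi)$ without fetching. In the worst case, neither this placement nor any even split does better in order with $c\Gamma/K$ bits.

These results are theoretical, and we report no experiments. The constants can be very large. In case (E) they grow quickly with $K$ and depth, so optimality there is for fixed $K$ unless the degree condition also holds. We give no rate for merely differentiable networks, and do not cover ReLU activations or neighbor sampling.
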